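\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\all}{[\updownarrow]}
\newcommand{\some}{\langle\updownarrow\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathsf{S}}
\newcommand{\omC}{\omega_C}
\newcommand{\omU}{\omega_\updownarrow}
\newcommand{\ock}{\omega_1^{\mathrm{CK}}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\up}{\mathsf{u}}
\newcommand{\hub}{\mathit{hub}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\pt}{\mathit{pt}}
\newcommand{\same}{\mathit{same}}
\newcommand{\one}{\mathit{one}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\mk}{\mathit{mark}}
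\renewcommand{\phi}{\varphi}

\title{Neither $\omega$-Rule of Arbitrary Arrow Update Logic with Common Knowledge Can Be Replaced by Recursive Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrary Arrow Update Logic with Common Knowledge (AAULC) has no recursive axiomatization. It does have a complete proof system with two $\omega$-rules, one for common knowledge and one for the quantifier over arrow updates.

We show that this system becomes incomplete if either rule is dropped, even if we add a $\Sigma^1_1$ set of valid axioms and of finitary rules that are sound on every class of models closed under updates. Moreover, for every such addition and every computable ordinal $\alpha$, some valid formula can only be derived by nesting each of the two rules to a depth greater than $\alpha$. This bound is optimal. The results hold over the class of all Kripke models, for any finite positive number of agents.
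\end{abstract}

\section{Introduction}
Quantified update logics can express that some change of information achieves a given goal. In Arbitrary Public Announcement Logic (APAL) \cite{APAL} the changes are public announcements, and in Arbitrary Arrow Update Logic (AAUL) \cite{AAUL} they are the arrow updates of \cite{AUL}. Both logics are undecidable \cite{FvD,undec}, and both have complete proof systems in which the quantifier is introduced by an \emph{$\omega$-rule}, a rule with infinitely many premises.

Kuijer \cite{Kuijer} proved that the validities of AAULC, the extension of AAUL with common knowledge, are neither RE nor co-RE. So AAULC has no recursive axiomatization. Galimullin and Kuijer \cite{GK} later showed that satisfiability is $\Sigma^1_1$-hard for the corresponding extension APALC of APAL, and for two related logics. On the positive side, {\AA}gotnes and Galimullin \cite{AG} axiomatized APALC by using a second $\omega$-rule for common knowledge.

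These results show that something infinitary is needed, but they do not say what. Without the quantifier, common knowledge is axiomatized by induction. So one might expect induction, together with the $\omega$-rule for the quantifier, to suffice for AAULC. On the other hand, the reduction in \cite{Kuijer} depends on common knowledge, so one might expect the $\omega$-rule for common knowledge to suffice. The complexity of the validity problem cannot refute either expectation, since a system with a single $\omega$-rule can already have a $\Pi^1_1$-complete set of theorems.

Here, we refute both. We give a complete system for AAULC with two $\omega$-rules, and allow it to be extended by any $\Sigma^1_1$ set of valid axioms and \emph{uniform} finitary rules. A rule is uniform if it preserves validity on every class of models closed under updates; necessitation and induction rules are examples. We prove that in every such extension, and for every computable ordinal $\alpha$, some valid formula requires \emph{each} of the two $\omega$-rules to be nested more than $\alpha$ deep, however freely the other one is used (Theorem~\ref{thm:main}). One agent suffices.

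This is as far as the non-axiomatizability result of \cite{Kuijer} can be improved in this direction. Every valid formula has a derivation whose height is a computable ordinal (Theorem~\ref{thm:complete}), and the lower bound fails if uniformity is omitted (Proposition~\ref{prop:sharp}). The bound for the common knowledge rule also holds for APALC on $S5$ with at least three agents (Theorem~\ref{thm:apalc}).

For each rule, we find a class of models on which that rule can be made finitary, but on which the other operator still lets us encode Harel's recurring tiling problem \cite{Harel}. For the quantifier rule, we use grids in which every update is named by atoms. There a rule with fresh atoms is sound, although the rule of this kind proposed in \cite{APAL} is unsound in general (see \cite{Kuijer}). For the common knowledge rule, we use models without long simple paths. There we enforce recurrence through the fact that an arrow update has only finitely many clauses.

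Several ingredients come from earlier work. Our first grid formula adapts the one in \cite{Kuijer}, and recurring tilings were applied to quantified updates in \cite{GK}. The use of a central world, and of nested quantifiers to select one of its successors, comes from \cite{undec}. Deriving a lower bound on the overall height of derivations from $\Pi^1_1$-hardness is a known method, see for example \cite{KS}. Our contribution is the separate bound for each rule.

We proceed as follows. Section~\ref{sec:aaulc} recalls AAULC, and Section~\ref{sec:systems} introduces the proof systems. Section~\ref{sec:tilings} explains how a reduction from tilings gives a bound for a single rule. Sections~\ref{sec:first} and~\ref{sec:second} contain the two reductions, which we combine in Section~\ref{sec:bound}.

\section{AAULC}
\label{sec:aaulc}
Fix a countably infinite set $\mathcal{P}$ of atoms, a finite set $\mathcal{A}$ of agents and an agent $a\in\mathcal{A}$.

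\begin{definition}
Formulas are given by
\[\phi ::= p\mid\neg\phi\mid\phi\vee\phi\mid\square_b\phi\mid C\phi\mid[U]\phi\mid\all\phi,\]
where $p\in\mathcal{P}$, $b\in\mathcal{A}$, and the \emph{update} $U$ is a finite set of clauses $(\chi,b,\chi')$. The formulas $\chi$ and $\chi'$ are the \emph{precondition} and \emph{postcondition} of the clause. A formula or update is \emph{plain} if $\all$ does not occur in it.
\end{definition}

We use the standard abbreviations, and write $\square,\lozenge$ for $\square_a,\lozenge_a$ and $E\phi$ for $\bigwedge_{b\in\mathcal{A}}\square_b\phi$.

\begin{definition}
A \emph{model} $\M=(W,R,V)$ consists of a set $W$ of worlds, an arbitrary relation $R(b)$ on $W$ for each agent $b$, and a valuation $V:\mathcal{P}\to 2^W$. Atoms, connectives and $\square_b$ have their usual meaning, and
\[\begin{array}{lcl}
\M,w\models C\phi&\Leftrightarrow&\M,w\models E^n\phi\text{ for all }n\geq0,\\
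\M,w\models[U]\phi&\Leftrightarrow&\M*U,w\models\phi,\\
\M,w\models\all\phi&\Leftrightarrow&\M,w\models[U]\phi\text{ for all plain }U.
\end{array}\]
The model $\M*U$ has the same worlds and valuation as $\M$. It keeps an arrow $(v,v')\in R(b)$ exactly if $\M,v\models\chi$ and $\M,v'\models\chi'$ for some $(\chi,b,\chi')\in U$.
\end{definition}

The \emph{label} of a world is the set of all atoms true at it. We use two standard facts. First, truth is preserved when the same permutation of $\mathcal{P}$ is applied to a formula and a model. Second, truth is invariant under bisimulation, and hence under taking generated submodels. Both follow by induction, first for plain formulas and then for all formulas.

\section{Proof Systems}
\label{sec:systems}
Following Goldblatt \cite{Goldblatt}, we state the $\omega$-rules inside \emph{necessity forms}
\[\eta::=\sharp\mid\phi\to\eta\mid\square_b\eta\mid[U]\eta\mid C\eta\mid\all\eta.\]
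We write $\eta(\phi)$ for the result of replacing $\sharp$ by $\phi$. The last two cases are not needed for completeness, but allowing them strengthens the lower bound.

By induction on $\eta$, every $\eta$ and pointed model $(\M,w)$ determine a set of pointed models, which we call the \emph{test points}, such that for all $\phi$ we have $\M,w\models\eta(\phi)$ if and only if $\phi$ holds at every test point. The model of each test point arises from $\M$ by finitely many updates.

\begin{table}[h]
\caption{The System $\Sys$.}
\label{tab:S}
\[\begin{array}{l}
\text{all instances of propositional tautologies}\\
\square_b(\phi\to\psi)\to(\square_b\phi\to\square_b\psi)\\
{[U]}p\leftrightarrow p\qquad [U]\neg\phi\leftrightarrow\neg[U]\phi\qquad [U](\phi\vee\psi)\leftrightarrow([U]\phi\vee[U]\psi)\\
{[U]}\square_b\phi\leftrightarrow\bigwedge_{(\chi,b,\chi')\in U}(\chi\to\square_b(\chi'\to[U]\phi))\\
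C\phi\to E^n\phi\qquad \all\phi\to[U]\phi\ \text{ for plain }U\\[3pt]
\text{from }\phi\text{ and }\phi\to\psi\text{ infer }\psi\\
\text{from }\phi\text{ infer }\square_b\phi\text{, and from }\phi\text{ infer }[U]\phi\\
\omC:\ \text{from }\eta(E^n\phi)\text{ for all }n\geq0\text{ infer }\eta(C\phi)\\
\omU:\ \text{from }\eta([U]\phi)\text{ for all plain }U\text{ infer }\eta(\all\phi)
\end{array}\]
\end{table}

\begin{definition}
The system $\Sys$ is shown in Table~\ref{tab:S}. Derivations are well-founded trees. If a derivation $D$ has immediate subderivations $D_i$, its \emph{height} is $\mathrm{ht}(D)=\sup_i(\mathrm{ht}(D_i)+1)$. For $\rho\in\{\omC,\omU\}$, its \emph{$\rho$-rank} $\mathrm{rk}_\rho(D)$ is $\sup_i(\mathrm{rk}_\rho(D_i)+1)$ if $D$ ends with $\rho$, and $\sup_i\mathrm{rk}_\rho(D_i)$ otherwise.
\end{definition}

So the $\rho$-rank measures the nesting of $\rho$ alone. It is at most the height, and it is $0$ exactly if $\rho$ is not used. Let $\ock$ be the least non-computable ordinal. The following upper bound is proved by the usual method, as in \cite{Goldblatt,BvD,AAUL,AG}.

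\begin{theorem}
\label{thm:complete}
The system $\Sys$ is sound, and every valid formula has a derivation in $\Sys$ of height less than $\ock$. The set of valid formulas is $\Pi^1_1$.
\end{theorem}
\begin{proof}
The $\omega$-rules preserve truth at every pointed model, as one sees by looking at the test points. The rest of soundness is immediate.

A \emph{theory} is a set that contains all theorems and is closed under modus ponens and the $\omega$-rules. If $X$ is a theory, then so are $X+\chi:=\{\phi\mid\chi\to\phi\in X\}$ and $X_b:=\{\phi\mid\square_b\phi\in X\}$. The theory $X+\neg\chi$ includes $X\cup\{\neg\chi\}$, and it is consistent if $\chi\notin X$.

Every consistent theory extends to a \emph{maximal} one, which contains exactly one of $\phi,\neg\phi$ for each $\phi$. To construct it, go through all formulas $\phi$. If $\phi$ is not in the current theory, add $\neg\phi$. In that case, also go through the finitely many $\omega$-rule instances with conclusion $\phi$. Each has a premise outside the current theory, and we add the negation of that premise. The union of the resulting chain is a maximal theory.

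Consider the model whose worlds are the maximal theories, with a $b$-arrow from $X$ to $Y$ if $X_b\subseteq Y$, and with $p$ true at $X$ if $p\in X$. We show that $\phi$ is true at $X$ if and only if $\phi\in X$. The induction is on the ordinal $|\phi|$, defined first for plain formulas and then for all formulas by
\begin{gather*}
|p|=1,\qquad|\neg\phi|=|\square_b\phi|=|\phi|+1,\qquad|\phi\vee\psi|=\max(|\phi|,|\psi|)+1,\qquad|C\phi|=|\phi|+\omega,\\
|[U]\phi|=(|U|+\omega)\cdot|\phi|,\qquad|\all\phi|=\sup\nolimits_{U\text{ plain}}(|[U]\phi|+1).
\end{gather*}
Here $|U|$ is the supremum of the values of the pre- and postconditions in $U$. The cases of atoms, connectives and $\square_b$ are standard.

Any other formula is $\sigma\lambda$, $\sigma C\phi$ or $\sigma\all\phi$, where $\sigma$ is a possibly empty string of updates and $\lambda\leftrightarrow\lambda'$ is one of the four equivalences in Table~\ref{tab:S}. Such a formula is true at $X$ exactly if, respectively, $\sigma\lambda'$, all $\sigma E^n\phi$, or all $\sigma[U]\phi$ with $U$ plain are true at $X$. The same holds for membership in $X$, by the axioms, the normality of $[U]$ and the $\omega$-rules. These formulas have smaller values: this is clear for empty $\sigma$, and prefixing an update is strictly monotone. This completes the induction, so $\Sys$ is complete.

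Finally, one-step derivability is a monotone arithmetical operator. By Spector's theorem \cite{Spector}, the least fixed point of such an operator is $\Pi^1_1$, and each of its elements enters at a stage below $\ock$.
\end{proof}

We want a lower bound that does not depend on our choice of finitary axioms and rules.

\begin{definition}
A finitary inference $\phi_1,\dots,\phi_n/\psi$, with $n\geq0$, is \emph{uniform} if it preserves validity on every class of models that is closed under updates. For a set $\Gamma$ of finitary inferences, $\Sys+\Gamma$ is the result of adding them to $\Sys$.
\end{definition}

The uniform inferences without premises are exactly the valid formulas. The finitary rules of $\Sys$ are uniform. So are necessitation for $C$ and $\all$, replacement of equivalents and the induction rule $\phi\to E(\phi\wedge\psi)\,/\,(\phi\wedge\psi)\to C\psi$. We will allow any $\Sigma^1_1$ set $\Gamma$ of uniform inferences, and hence any RE or arithmetical one.

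\section{Tilings}
\label{sec:tilings}
Let $\rt=(1,0)$ and $\up=(0,1)$. An instance $T$ of the recurring tiling problem is a finite set of Wang tiles with a designated tile $t_0$. We write $(t,t')\in H_\rt$ if $t'$ fits to the right of $t$, and $(t,t')\in H_\up$ if $t'$ fits above $t$.

\begin{definition}
A \emph{solution} of $T$ is a map $\tau:\mathbb{N}^2\to T$ such that $(\tau(z),\tau(z+e))\in H_e$ for all $z\in\mathbb{N}^2$ and $e\in\{\rt,\up\}$, and $\tau(0,n)=t_0$ for infinitely many $n$.
\end{definition}

Solvability is $\Sigma^1_1$-complete \cite{Harel}, so the set of unsolvable instances is not $\Sigma^1_1$. We treat tiles as atoms, and let $\mathit{one\_tile}$ say that exactly one tile is true.

\begin{definition}
A class $\K$ of models \emph{tames} an $\omega$-rule if $\K$ is closed under updates and, for each instance of the rule, we can compute finitely many of its premises whose validity on $\K$ implies the validity of its conclusion on $\K$.
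\end{definition}

\begin{lemma}
\label{lem:criterion}
Suppose that $\K$ tames one of the two $\omega$-rules, and let $\rho$ be the other one. Suppose that from $T$ we can compute a formula $\zeta_T$ that is satisfiable in $\K$ if $T$ is solvable, and unsatisfiable otherwise. Let $\Gamma$ be a $\Sigma^1_1$ set of finitary inferences that preserve validity on $\K$, and let $\alpha<\ock$. Then some valid formula $\neg\zeta_T$ has no derivation in $\Sys+\Gamma$ of $\rho$-rank at most $\alpha$.
\end{lemma}
\begin{proof}
Let $\Sys'$ be $\Sys+\Gamma$ with each instance of the tamed rule cut down to its finitely many chosen premises. Every theorem of $\Sys'$ is valid on $\K$. By discarding subderivations, a derivation in $\Sys+\Gamma$ becomes one in $\Sys'$, and its $\rho$-rank does not increase.

Every derivation $D$ in $\Sys'$ satisfies $\mathrm{ht}(D)<\omega\cdot(\mathrm{rk}_\rho(D)+1)$. We show this by induction on $D$. A finitary last step preserves the bound, since the bound is a limit ordinal. If the last step is $\rho$, then $\mathrm{ht}(D)\leq\sup_i\omega\cdot(\mathrm{rk}_\rho(D_i)+1)\leq\omega\cdot\mathrm{rk}_\rho(D)$.

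Let $X$ be the set of formulas with a derivation in $\Sys'$ of height below $\omega\cdot(\alpha+1)$, and fix a computable well-order of that type. A formula is in $X$ exactly if it is at the root of a countable tree of formulas in which every node follows from its children by an axiom or rule of $\Sys'$, and whose nodes can be mapped to the well-order so that children get smaller values than their parents. Since $\Sigma^1_1$ is closed under number quantifiers and existential function quantifiers \cite{Rogers}, $X$ is $\Sigma^1_1$.

If the lemma failed, we would have $\neg\zeta_T\in X$ for all unsolvable $T$. For solvable $T$ we have $\neg\zeta_T\notin X$, because $X$ is valid on $\K$. So the set of unsolvable instances would be $\Sigma^1_1$, a contradiction.
\end{proof}

\section{The First Reduction}
\label{sec:first}
We start with a class that tames $\omU$. Reserve three atoms $c_0,c_1,c_2$, called \emph{colours}, with indices taken modulo $3$. A model is \emph{coloured} if it has only $a$-arrows, every world has exactly one colour, and every world has at most one successor of each colour. For a triple $\bar q$ of atoms, let
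\[G(\bar q):=\{(q_i,a,c_i)\mid i<3\}.\]
We call the models $\M*G(\bar q)$ the \emph{prunings} of $\M$. If $\N$ arises from a coloured model $\M$ by deleting arrows, and $V(q_i)=\{w\mid\N,w\models\lozenge c_i\}$ for each $i$, then $\N=\M*G(\bar q)$.

We would like every update to be a pruning. Some care is needed, because giving new values to atoms changes the meaning of $\all$. We therefore use an auxiliary \emph{full} semantics $\models^f$. It is defined like $\models$, except that $\all$ ranges over all ways of deleting arrows. Under $\models^f$, the atoms that do not occur in a formula are irrelevant to its truth. On plain formulas, $\models^f$ and $\models$ agree.

\begin{definition}
\label{def:rich}
A coloured model $\M$ is \emph{rich} if each set $V(p)$ is the value of infinitely many atoms, and for every pruning $\N$ of $\M$ and every formula $\phi$:
\begin{itemize}
\item[(R1)] the set $\{w\mid\N,w\models^f\phi\}$ is the value of an atom;
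\item[(R2)] whenever $\N,w\not\models^f\all\phi$, some pruning $\N'$ of $\N$ has $\N',w\not\models^f\phi$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:rich}
\begin{itemize}
\item[(a)] A countable coloured model can be made rich by changing its valuation outside any given finite set $Q\supseteq\{c_0,c_1,c_2\}$ of atoms.
\item[(b)] If $\M$ is rich, then $\models$ and $\models^f$ agree on $\M$, and every $\M*U$ is a rich pruning of $\M$.
\item[(c)] The class of rich models tames $\omU$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This is a L\"owenheim--Skolem argument. For a triple $\bar B$ of sets of worlds, let $R_{\bar B}$ consist of the arrows that lead, for some $i$, from $B_i$ to a world of colour $i$. Every subset of $R(a)$ has this form.

Choose a countable family $\mathcal{B}$ of sets of worlds that contains $V(q)$ for $q\in Q$ and has the following closure property. Take any formula $\phi$, any triple $\bar B$ from $\mathcal{B}$ and any assignment of members of $\mathcal{B}$ to the atoms of $\phi$, and evaluate by $\models^f$. Then $\mathcal{B}$ contains the truth set of $\phi$ over $R_{\bar B}$. Also, for each $w$ at which $\all\phi$ fails over $R_{\bar B}$, there is a triple $\bar B'$ from $\mathcal{B}$ such that $R_{\bar B'}\subseteq R_{\bar B}$ and $\phi$ fails at $w$ over $R_{\bar B'}$.

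Such a family exists, since we only have to close under countably many finitary operations. Now let the atoms outside $Q$ enumerate $\mathcal{B}$, with each member occurring infinitely often.

(b) By (R1), the values of atoms include $W$ and are closed under intersection. So $\M$ is a pruning of itself, and a pruning of a pruning of $\M$ is a pruning of $\M$. Hence all prunings of $\M$ are rich. If the two semantics agree in $\M$ on the formulas of an update $U$, they produce the same model $\M*U$. This model is a pruning, by (R1) applied to the formulas $[U]\lozenge c_i$. In particular, the models $\M*U$ with $U$ plain are exactly the prunings.

Agreement now follows by induction on formulas, for all rich models at once. The case $[U]\phi$ uses the observation just made, and the case $\all\phi$ uses (R2) as well. Once agreement is established, the observation applies to every $U$.

(c) Closure under updates is part of (b). For the instance with conclusion $\eta(\all\phi)$, choose the single premise $\eta([G(\bar q)]\phi)$, where $\bar q$ lists the first three atoms that are not colours and do not occur in $\eta$ or $\phi$.

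Suppose that the conclusion fails at a world $w$ of a rich model $\M$. Then $\M'*U,w'\not\models\phi$ for some test point $(\M',w')$ and plain $U$. By (b), $\M'$ is rich and $\M'*U=\M'*G(\bar p)$ for some $\bar p$. We may take the $p_i$ to be distinct, different from the colours and from $\bar q$, and absent from $\eta$ and $\phi$. Then $\M,w\not\models\eta([G(\bar p)]\phi)$. Exchanging the values of $p_i$ and $q_i$ for each $i$ gives a rich model in which the chosen premise fails.
\end{proof}

Next, we encode tilings in rich models. A step to the right adds $1$ to the colour, and a step up adds $2$. An arrow that keeps the colour serves as a mark that an update can remove.

\begin{definition}
Using the abbreviations of Table~\ref{tab:grid}, with $\square_\rt$ and $\square_\up$ dual to $\lozenge_\rt$ and $\lozenge_\up$, let
\[\phi_T:=C(\psi_\mathit{grid}\wedge\psi_T)\wedge[U_\up]C\neg C\neg t_0.\]
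\end{definition}

\begin{table}[h]
\caption{The Parts of $\phi_T$.}
\label{tab:grid}
\[\begin{array}{rl}
\mk:=&\bigvee_i(c_i\wedge\lozenge c_i)\\
\lozenge_\rt\phi:=&\bigvee_i(c_i\wedge\lozenge(c_{i+1}\wedge\phi))\\
\lozenge_\up\phi:=&\bigvee_i(c_i\wedge\lozenge(c_{i+2}\wedge\phi))\\
U_\up:=&\{(c_i,a,c_{i+2})\mid i<3\}\\[3pt]
\psi_\mathit{grid}:=&\bigwedge_i\neg(c_i\wedge c_{i+1})\wedge\mk\wedge\lozenge_\rt\top\wedge\lozenge_\up\top\wedge{}\\
&\bigwedge_{e\in\{\rt,\up\}}\all(\lozenge_e\mk\to\square_e\mk)\wedge\all(\lozenge_\rt\lozenge_\up\mk\to\square_\up\square_\rt\mk)\\[3pt]
\psi_T:=&\mathit{one\_tile}\wedge\bigwedge_{e\in\{\rt,\up\}}\bigvee_{(t,t')\in H_e}(t\wedge\square_et')
\end{array}\]
\end{table}

\begin{lemma}
\label{lem:sat1}
If $T$ is solvable, then $\phi_T$ is satisfiable in a rich model.
\end{lemma}
\begin{proof}
Let $\tau$ be a solution and take $W=\mathbb{N}^2$. Give $z=(m,n)$ the colour $c_{m+2n}$, the tile $\tau(z)$ and $a$-arrows to $z$, $z+\rt$ and $z+\up$. This model is coloured. Make it rich by Lemma~\ref{lem:rich}(a), keeping the colours and tiles fixed.

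However we delete arrows, the only possible $e$-successor of $z$ is $z+e$, and the only possible endpoint of an $\rt\up$-path or $\up\rt$-path from $z$ is $z+\rt+\up$. So the quantified conjuncts hold everywhere. The remaining parts of $\phi_T$ hold at $(0,0)$ by construction and because $\tau$ is a solution.
\end{proof}

\begin{lemma}
\label{lem:red1}
If $\phi_T$ is satisfiable, then $T$ is solvable.
\end{lemma}
\begin{proof}
Let $\M,w_0\models\phi_T$, with $\M$ generated by $w_0$. For plain $\chi$, consider the update
\[\{(c_i,a,c_{i+1}),\ (c_i,a,c_{i+2}),\ (c_i\wedge\chi,a,c_i)\mid i<3\}.\]
It keeps all $\rt$- and $\up$-arrows, and leaves $\mk$ true exactly where $\chi$ was true. So by $\psi_\mathit{grid}$, the formulas $\lozenge_e\chi\leftrightarrow\square_e\chi$ and $\lozenge_\rt\lozenge_\up\chi\to\square_\up\square_\rt\chi$ hold throughout $\M$. By the first, $\square_\rt$ and $\square_\up$ commute with the connectives on plain formulas. By the second, applied to $\chi$ and $\neg\chi$, they also commute with each other.

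Hence there is a unique tile $\tau(m,n)$ with $\M,w_0\models\square_\rt^m\square_\up^n\tau(m,n)$, and by $\psi_T$ adjacent tiles fit. For each $n$ there is a $\up$-path of length $n$ from $w_0$. By the last conjunct of $\phi_T$, it extends to a $\up$-path of some length $n'\geq n$ that ends in a $t_0$-world. Then $\tau(0,n')=t_0$, so $\tau$ is a solution.
\end{proof}

\section{The Second Reduction}
\label{sec:second}
Call a model \emph{shallow} if every directed path without repeated worlds has at most three arrows.

\begin{lemma}
\label{lem:shallow}
The class of shallow models tames $\omC$.
\end{lemma}
\begin{proof}
Deleting arrows keeps a model shallow. If $C\phi$ fails at a test point in a shallow model, then $E^n\phi$ fails there for some $n\leq3$. So we can choose the premises with $n\leq3$.
\end{proof}

This time the difficulty lies in the reduction, since a shallow model contains no grid that we could walk along. We store the unit squares of the grid as separate \emph{cells} around a \emph{hub}. Each cell sees four \emph{points}, its corners, and adjacent cells are recognized by the labels of their corners.

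For recurrence we use \emph{selectors}, which all see the same points and can be told apart only through their \emph{tags}. An update divides the selectors into finitely many classes, according to the preconditions they satisfy. So if it leaves each selector with a single point, then only finitely many points are selected in total. We will demand that every point from one marked occurrence of $t_0$ up to the next is selected, which forces the next occurrence to exist.

Let $J=\{0,1\}^2$, with addition modulo $2$. Below, $i,j,k,l$ range over $J$ and $e$ over $\{\rt,\up\}$. We use an atom $g$ to mark occurrences of $t_0$, and atoms $\hub$, $\sel$, $\mathit{tag}$, $\cell_j$ and $\pt_j$, which we call \emph{sorts}. Let $\cell:=\bigvee_j\cell_j$ and $\pt:=\bigvee_j\pt_j$, and let $\mathit{one\_sort}$ say that exactly one sort is true.

For a list $\pi=s_1\cdots s_n$ of Boolean formulas, a \emph{$\pi$-successor} of $w$ is the endpoint of an $a$-path $w\to w_1\to\dots\to w_n$ in which each $w_m$ satisfies $s_m$. We write $\lozenge_\pi$ and $\square_\pi$ for the corresponding modalities, so that for example $\lozenge_{s\cdot s'}\phi$ is $\lozenge(s\wedge\lozenge(s'\wedge\phi))$.

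\begin{definition}
Using the abbreviations of Table~\ref{tab:abbr}, let $\psi_\mathit{hub}$ be the conjunction of the formulas in Table~\ref{tab:hub}, and let
\[\theta_T:=\hub\wedge\bigvee\nolimits_j\lozenge_{\cell_j\cdot\pt_{j+\up}}g\wedge C\psi_\mathit{hub}.\]
\end{definition}

\begin{table}[h]
\caption{Abbreviations for $\theta_T$.}
\label{tab:abbr}
\[\begin{array}{rl}
\same(\pi,\pi'):=&\all(\lozenge_\pi\lozenge\top\to\square_{\pi'}\lozenge\top)\\
\one(\pi):=&\same(\pi,\pi)\\
\mathit{find}(s,K):=&\some\big(\lozenge_{\hub\cdot s}\top\wedge\bigwedge_{k\in K}(\lozenge_{\pt_k}\lozenge\top\wedge\square_{\hub\cdot s}\lozenge_{\pt_k}\top\wedge\same(\pt_k,\hub\cdot s\cdot\pt_k))\big)\\
\nxt_{j,e}:=&\mathit{find}(\cell_{j+e},\{j+e,\ j+\rt+\up\})\\
\mathit{segment}:=&(\sel\to\one(\pt))\wedge\bigwedge_i\big(\cell_i\to(\mathit{find}(\sel,\{i\})\wedge(\lozenge_{\pt_i}g\vee\nxt_{i,\up}))\big)\\
U_\mathit{untag}:=&\{(\top,a,\neg\mathit{tag})\}
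\end{array}\]
\end{table}

\begin{table}[h]
\caption{The Conjuncts of $\psi_\mathit{hub}$.}
\label{tab:hub}
\[\begin{array}{rl}
\mathit{sorts}:=&\mathit{one\_sort}\wedge\bigwedge_{b\neq a}\square_b\bot\\
\mathit{points}:=&\pt\to(\lozenge\top\wedge\all\square\lozenge\top\wedge\mathit{one\_tile}\wedge(g\to t_0))\\
\mathit{corners}:=&\cell\to\bigwedge_k(\lozenge_{\pt_k}\top\wedge\one(\pt_k))\\
\mathit{hubs}:=&\hub\to\all\square_{\cell\cdot\hub}\lozenge\top\\
\mathit{selectors}:=&\hub\to[U_\mathit{untag}]\one(\sel)\\
\mathit{key}:=&\hub\to\bigwedge_{j,k,l}\all\big((\square_{\cell_j}\lozenge_{\pt_k}\lozenge\top\wedge\one(\cell_j\cdot\pt_k))\to\one(\cell_j\cdot\pt_l)\big)\\
\mathit{grow}:=&\bigwedge_{j,e}\big(\cell_j\to(\nxt_{j,e}\wedge\bigvee_{(t,t')\in H_e}(\lozenge_{\pt_j}t\wedge\lozenge_{\pt_{j+e}}t'))\big)\\
\mathit{recur}:=&\bigwedge_j\big((\cell_j\wedge\lozenge_{\pt_j}g)\to\some(\nxt_{j,\up}\wedge\square_\hub C\,\mathit{segment})\big)
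\end{array}\]
\end{table}

In the proofs we write $U_\delta$ for $\{(\neg\hub,a,\top),(\hub,a,\delta)\}$. In a model with only $a$-arrows, this update deletes just the arrows from hubs to $\neg\delta$-worlds. We first record what $\same$ expresses.

\begin{lemma}
\label{lem:same}
Let $w$ be a world of a model in which every world has exactly one sort.
\begin{itemize}
\item[(a)] If all $\pi$- and $\pi'$-successors of $w$ are bisimilar to each other, then $\same(\pi,\pi')$ holds at $w$.
\item[(b)] Suppose that $w$ is not a point, that the last entries of $\pi$ and $\pi'$ hold only at points, and that their other entries hold at no point. If $\same(\pi,\pi')$ holds at $w$, and $v$ is a $\pi$-successor of $w$ satisfying $\lozenge\top$, then every $\pi'$-successor of $w$ satisfies $\lozenge\top$ and has the same label as $v$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), bisimilar worlds agree on every formula $[U]\lozenge\top$. For (b), the update $\{(\top,a,\top)\}$ shows that every $\pi'$-successor $v'$ satisfies $\lozenge\top$. If some literal $\ell$ were true at $v$ and false at $v'$, then $\{(\neg\pt\vee\ell,a,\top)\}$ would keep both paths and the $a$-arrows from $v$, while deleting all arrows from $v'$. This contradicts $\same(\pi,\pi')$.
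\end{proof}

\begin{lemma}
\label{lem:sat2}
If $T$ is solvable, then $\theta_T$ is satisfiable in a shallow model.
\end{lemma}
\begin{proof}
Let $\tau$ be a solution. The model has one hub $h$. For each $z\in\mathbb{N}^2$ it has a cell $x_z$ of sort $\cell_j$ and a point $v_z$ of sort $\pt_j$, where $j=z\bmod2$. For each $n\in\mathbb{N}$ it has a selector $s_n$ and a tag $d_n$. The arrows, all for agent $a$, are
\[h\to x_z,\quad x_z\to h,\quad x_z\to v_{z+z'},\quad v_z\to v_z,\quad h\to s_n,\quad s_n\to d_n,\quad s_n\to v_z,\]
for all $z\in\mathbb{N}^2$, $z'\in\{0,1\}^2$ and $n\in\mathbb{N}$. The point $v_z$ satisfies the tile $\tau(z)$, and it satisfies $g$ if $z$ is in the first column and $\tau(z)=t_0$. Every cell, point and tag also satisfies a private atom, true nowhere else. No further atoms are true, so all selectors have the same label.

A path without repetitions has at most one arrow before reaching $h$ and at most two after it. If it avoids $h$, it has at most one arrow. So the model is shallow.

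The second conjunct of $\theta_T$ holds at $h$, because $\tau(0,n)=t_0$ for some $n\geq1$. We check that the conjuncts of $\psi_\mathit{hub}$ hold everywhere.
\begin{itemize}
\item $\mathit{sorts}$ is clear. The formula $\mathit{points}$ holds because the only arrow from a point is a loop, $\mathit{corners}$ holds by Lemma~\ref{lem:same}(a), and $\mathit{hubs}$ holds because there is only one hub.
\item $\mathit{selectors}$ holds because all selectors are bisimilar after $U_\mathit{untag}$.
\item For $\mathit{key}$, suppose that the antecedent holds at $h$ after some update. By Lemma~\ref{lem:same}(b) and the private atoms, all remaining $\cell_j$-successors of $h$ share their $\pt_k$-successor. A point is a corner of at most one cell of each sort, so at most one such cell remains. The consequent follows by Lemma~\ref{lem:same}(a).
\item For $\mathit{grow}$, the tiles fit because $\tau$ is a solution. The formula $\nxt_{j,e}$ at $x_z$ is witnessed by $U_\delta$, where $\delta$ is the private atom of $x_{z+e}$. Indeed, the two cells share the corners $v_{z+e}$ and $v_{z+\rt+\up}$.
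\item For $\mathit{recur}$, the antecedent holds only at cells $x_{(0,m)}$ with $\tau(0,m)=t_0$. Choose $m'>m$ with $\tau(0,m')=t_0$. Keep all arrows from cells and points, and for $m<n\leq m'$ keep the arrows
\[h\to x_{(0,n)},\qquad h\to s_n,\qquad s_n\to d_n,\qquad s_n\to v_{(0,n)}.\]
Delete all other arrows. A plain update does this, since $s_n$ is the only world that sees the private atom of $d_n$. Afterwards, the appropriate formula $\nxt_{i,\up}$ holds at $x_{(0,n)}$ for $m\leq n<m'$, as above, and $\lozenge_{\pt_i}g$ holds at $x_{(0,m')}$. For $m<n\leq m'$, the selector $s_n$ satisfies $\one(\pt)$, and $\mathit{find}(\sel,\{i\})$ at $x_{(0,n)}$ is witnessed by $U_\delta$ with $\delta$ defining $s_n$. No other cells or selectors are reachable from $h$, so $C\,\mathit{segment}$ holds at $h$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{lem:red2}
If $\theta_T$ is satisfiable, in any model, then $T$ is solvable.
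\end{lemma}
\begin{proof}
Let $\M,h_0\models\theta_T$, with $\M$ generated by $h_0$. Then $\psi_\mathit{hub}$ holds everywhere and there are only $a$-arrows. Truth and successors refer to $\M$ unless we say otherwise.

\medskip\noindent\emph{Step 1: points and cells.}
A successor of a point has the same label as that point. Otherwise, take a literal $\ell$ true at the point and false at the successor; the update $\{(\ell,a,\top)\}$ contradicts $\all\square\lozenge\top$. Since every point has a successor, it follows that points with the same label are bisimilar.

By $\mathit{corners}$ and Lemma~\ref{lem:same}(b), every cell $x$ has $\pt_k$-successors, and they all have the same label $x(k)$. The \emph{type} $\sigma$ of $x$ consists of the \emph{index} $j$ for which $x$ satisfies $\cell_j$, and the four \emph{corners} $\sigma(k):=x(k)$. The \emph{base} of $\sigma$ is $\sigma(j)$. It contains $\pt_j$, so it determines the index.

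\medskip\noindent\emph{Step 2: hubs and selectors.}
Call a hub \emph{relevant} if it is reached from $h_0$ by taking $\cell\cdot\hub$-successors zero or more times. Call a cell or selector relevant if it is a successor of a relevant hub.

All relevant hubs satisfy the same plain formulas. For if a plain $\chi$ were true at a hub and false at one of its $\cell\cdot\hub$-successors, then $\{(\neg\hub\vee\chi,a,\top)\}$ would contradict $\mathit{hubs}$.

Furthermore, all relevant selectors agree on $\lozenge_\pt\chi$ for every plain $\chi$. To see this, note that $U_\mathit{untag}$ keeps all arrows to selectors and points, and does not change the submodels generated by points. If two selectors seen by one hub disagreed, then applying $\{(\neg\sel\vee\lozenge_\pt\chi,a,\top)\}$ after $U_\mathit{untag}$ would contradict $\mathit{selectors}$. Agreement across different relevant hubs follows, since these hubs agree on $\lozenge_\sel\lozenge_\pt\chi$.

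\medskip\noindent\emph{Step 3: squares.}
A type $\sigma$ of index $j$ is a \emph{square} if, for some plain $\delta$, the hub $h_0$ has a $\cell_j$-successor satisfying $\delta$ and all such successors have type $\sigma$. Equivalently, $h_0$ satisfies $\lozenge_{\cell_j}\delta$, as well as $\square_{\cell_j}(\delta\to\square_{\pt_k}\ell)$ for every $k$ and every literal $\ell$ true in $\sigma(k)$. These formulas are plain, so any relevant hub can take the place of $h_0$.

\smallskip\noindent\emph{Claim 1.} Let $h$ be a hub and $\delta$ a plain formula. If the $\cell_j$-successors of $h$ that satisfy $\delta$ all agree at some corner $k$, then they all have the same type.

\smallskip
In $\M*U_\delta$, these cells are the only $\cell_j$-successors of $h$, and the arrows from cells and points are unchanged. So $h$ satisfies $\square_{\cell_j}\lozenge_{\pt_k}\lozenge\top$ there. It also satisfies $\one(\cell_j\cdot\pt_k)$, by Step 1 and Lemma~\ref{lem:same}(a). Now $\mathit{key}$ gives $\one(\cell_j\cdot\pt_l)$ for every $l$, and Lemma~\ref{lem:same}(b) proves the claim.

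Applying Claim 1 to $h_0$ and the disjunction of two formulas $\delta$, we obtain:
\begin{equation}
\label{eq:key}
\text{two squares of the same index that agree at one corner are equal.}
\end{equation}

\noindent\emph{Claim 2.} Let $\N=\M*U$ with $U$ plain, and let $x$ be a relevant cell of index $j$ with $\N,x\models\nxt_{j,e}$. Then $\N$ has a path $x\to h\to y$, where $h$ is a relevant hub and $y$ is a relevant cell whose type is a square of index $j+e$ that agrees with $x$ at the corners $j+e$ and $j+\rt+\up$.

\smallskip
Let $U'$ witness $\nxt_{j,e}$. Then $\N*U'$ has a path $x\to h\to y$ through a hub to a cell of index $j+e$. Both are relevant, because $x$ is. Let $\beta$ be the disjunction of the postconditions of those $a$-clauses of $U$ whose preconditions hold at $(\M,h)$. Define $\beta'$ in the same way from $U'$ and $(\N,h)$.

The successors of $h$ in $\N*U'$ are then exactly its successors in $\M$ that satisfy the plain formula $\delta:=\beta\wedge[U]\beta'$. By the definition of $\mathit{find}$ and Lemma~\ref{lem:same}(b), all cells of index $j+e$ among them agree with $x$ at the two stated corners. By Claim 1 they have a single type, which is therefore a square. This proves Claim 2. Note that it covers $\N=\M$, by taking $U=\{(\top,a,\top)\}$.

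\medskip\noindent\emph{Step 4: the tiling.}
Every square $\sigma$, say of index $j$, is the type of a relevant cell. So by $\mathit{grow}$ and Claim 2, there is a square $f_e(\sigma)$ of index $j+e$ that agrees with $\sigma$ at $j+e$ and $j+\rt+\up$. By (\ref{eq:key}), this square is unique and $f_e$ is injective. The squares $f_\rt f_\up(\sigma)$ and $f_\up f_\rt(\sigma)$ both have index $j+\rt+\up$ and base $\sigma(j+\rt+\up)$, so they are equal.

Every base contains exactly one tile. The base of $f_e(\sigma)$ is $\sigma(j+e)$, so by $\mathit{grow}$ the tiles in the bases of $\sigma$ and $f_e(\sigma)$ form a pair in $H_e$. By the second conjunct of $\theta_T$, $\mathit{grow}$ and Claim 2, some square $\sigma_0$ has $g$ in its base. Let $\tau(m,n)$ be the tile in the base of $f_\rt^mf_\up^n(\sigma_0)$. Then adjacent tiles fit.

\medskip\noindent\emph{Step 5: recurrence.}
A base that contains $g$ also contains $t_0$. So it suffices to show that if a square $\sigma$ has $g$ in its base, then so does $f_\up^n(\sigma)$ for some $n\geq1$.

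Suppose not, and let $L_n$ be the base of $f_\up^n(\sigma)$. Then $f_\up^n(\sigma)\neq\sigma$ for all $n\geq1$. Since $f_\up$ is injective, the squares $f_\up^n(\sigma)$ are pairwise distinct. By (\ref{eq:key}), so are the labels $L_n$.

Take a relevant cell $x_0$ of type $\sigma$. Let $U$ be a plain update witnessing $\mathit{recur}$ at $x_0$, and let $\N=\M*U$. We construct a path
\[x_0\to h_1\to x_1\to h_2\to x_2\to\cdots\]
in $\N$, where $x_n$ is a relevant cell of type $f_\up^n(\sigma)$. Claim 2 provides $h_1$ and $x_1$, and we have $\N,h_1\models C\,\mathit{segment}$. Given $x_n$ with $n\geq1$, let $i$ be its index. As $g\notin L_n$, the formula $\mathit{segment}$ gives $\N,x_n\models\nxt_{i,\up}$, and Claim 2 continues the path.

For $n\geq1$, $\mathit{segment}$ also gives $\N,x_n\models\mathit{find}(\sel,\{i\})$. By Lemma~\ref{lem:same}(b), after the witnessing update there is a path from $x_n$ through a hub and a selector $s_n$ to a point that has label $L_n$ and has a successor. These arrows are also present in $\N$. So $s_n$ is relevant and $\N,s_n\models\one(\pt)$. By Lemma~\ref{lem:same}(b) again, all points that $s_n$ sees in $\N$ have label $L_n$, and there is at least one.

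Since $U$ is finite, there are $m\neq n$ such that $s_m$ and $s_n$ satisfy the same preconditions of $U$ in $\M$. Let $\beta$ be the disjunction of the postconditions of the $a$-clauses that apply to them. For both selectors, the successors in $\N$ are the successors in $\M$ that satisfy $\beta$. Choose a literal $\ell$ that is true in $L_m$ and false in $L_n$. Then $\lozenge_\pt(\beta\wedge\ell)$ holds at $(\M,s_m)$ but not at $(\M,s_n)$. This contradicts Step 2, so $\tau$ is a solution.
\end{proof}

\section{The Lower Bound}
\label{sec:bound}

\begin{theorem}
\label{thm:main}
Let $\Gamma$ be a $\Sigma^1_1$ set of uniform inferences, and let $\alpha<\ock$. There is a valid formula of AAULC such that each of its derivations in $\Sys+\Gamma$ has both $\omC$-rank and $\omU$-rank greater than $\alpha$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rich}, \ref{lem:sat1} and~\ref{lem:red1}, we can apply Lemma~\ref{lem:criterion} to the rich models. This gives a valid formula $\neg\phi_T$ with no derivation of $\omC$-rank at most $\alpha$. By Lemmas~\ref{lem:shallow}, \ref{lem:sat2} and~\ref{lem:red2}, we can also apply it to the shallow models. This gives a valid formula $\neg\theta_{T'}$ with no derivation of $\omU$-rank at most $\alpha$. A derivation of $\neg\phi_T\wedge\neg\theta_{T'}$ yields derivations of both conjuncts with the same ranks, so this conjunction is as required.
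\end{proof}

By Theorem~\ref{thm:complete}, the statement is false for $\alpha=\ock$. Taking $\alpha=0$ gives the following.

\begin{corollary}
If either $\omega$-rule is removed from $\Sys$, then no $\Sigma^1_1$ set of valid axioms and uniform inferences restores completeness. In particular, $\omC$ cannot be replaced by the fixed point and induction axioms for common knowledge.
\end{corollary}

For $\omC$, it does not even help to be given the whole $C$-free part of the logic.

\begin{corollary}
Let $\Gamma$ and $\alpha$ be as in Theorem~\ref{thm:main}, and let $\Delta$ be the set of all valid formulas in which $C$ does not occur. Then some valid formula has no derivation in $\Sys+(\Gamma\cup\Delta)$ of $\omC$-rank at most $\alpha$.
\end{corollary}
\begin{proof}
Let $Y$ be the set of $C$-free formulas that hold under $\models^f$ throughout every finite coloured model. This set is co-RE, and $\Delta\subseteq Y$ by Lemma~\ref{lem:rich}(a) and (b).

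Extend modal depth to $C$-free formulas by $d(\all\phi)=d(\phi)$ and $d([U]\phi)=d(\phi)+d(U)$, where $d(U)$ is the supremum of the depths of the formulas in $U$. By induction on $\phi$, its truth at $w$ under $\models^f$ is unchanged if we restrict the model to any set containing all worlds within $d(\phi)$ steps of $w$. In a coloured model there are finitely many such worlds. So $Y$ is valid on rich models, by Lemma~\ref{lem:rich}(b). Now apply Lemma~\ref{lem:criterion} to $\Gamma\cup Y$.
\end{proof}

Next, we show that uniformity cannot be weakened to mere preservation of validity.

\begin{proposition}
\label{prop:sharp}
Let $\Sys^-$ be $\Sys$ without $\omU$. There is a decidable set of validity-preserving one-premise inferences whose addition to $\Sys^-$ gives a complete system.
\end{proposition}
\begin{proof}
The model construction of Theorem~\ref{thm:complete} works for $\Sys^-$, and shows that truth and membership coincide for plain formulas. Suppose that $\Sys^-$ does not derive $\neg\phi_T$, so that $\phi_T$ belongs to a maximal theory $X$.

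Up to the order of conjuncts, $\phi_T$ is $C(\chi_0\wedge\bigwedge_{n=1}^3\all\chi_n)\wedge\chi_4$ with $\chi_0,\dots,\chi_4$ plain. The operator $C$ is monotone in $\Sys^-$, by its axioms and $\omC$. So $X$ contains the plain formulas $C\chi_0$, $\chi_4$ and $C[U]\chi_n$, for $1\leq n\leq3$ and all plain $U$. They are true at $X$, and hence so is $\phi_T$. By Lemma~\ref{lem:red1}, $T$ is solvable. Thus $\Sys^-$ derives $\neg\phi_T$ for every unsolvable $T$.

Since validity is $\Pi^1_1$, there is a computable map $\psi\mapsto T(\psi)$ such that $\psi$ is valid exactly if $T(\psi)$ is unsolvable. Add the inferences $\neg\phi_{T(\psi)}/\psi$. They preserve validity by Lemma~\ref{lem:sat1}, and they make every valid formula derivable.
\end{proof}

Finally, the bound for $\omC$ carries over to APALC, as defined in \cite{GK}. That logic is interpreted on $S5$ models. It has common knowledge operators $C_G$ for groups $G$, announcements $[\psi]$, and a quantifier $[!]$ over $[!]$-free announcements. Its two $\omega$-rules are obtained from ours by writing $C_G$, $E_G$, $[\psi]$ and $[!]$ for $C$, $E$, $[U]$ and $\all$, where $E_G\phi=\bigwedge_{b\in G}\square_b\phi$. Uniformity now refers to classes of $S5$ models closed under announcements.

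\begin{theorem}
\label{thm:apalc}
Assume that there are at least three agents. Let $\Gamma$ be a $\Sigma^1_1$ set of uniform inferences of APALC, and let $\alpha<\ock$. Then some valid formula of APALC has no derivation of $\omC$-rank at most $\alpha$ from $\Gamma$ and the two $\omega$-rules.
\end{theorem}
\begin{proof}
In Definition~\ref{def:rich}, replace coloured models by $S5$ models. Let the prunings be the restrictions to nonempty sets $V(q)$, and let $[!]$ range under $\models^f$ over all submodels containing the current world. In (R2), require $\N'$ to contain $w$.

The proof of Lemma~\ref{lem:rich} then applies with a single set, the domain of the submodel, in place of the triple $\bar B$, and with $[q]$ in place of $[G(\bar q)]$. In part (b), the result of announcing $\psi$ is a pruning by (R1) applied to $\psi$ itself. So every countable $S5$ model can be made rich without changing a given finite set of atoms, and the rich models tame the rule for $[!]$.

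Galimullin and Kuijer \cite[Theorem 1]{GK} compute from each recurring tiling instance a three-agent formula that is satisfiable exactly if the instance is solvable. For a solvable instance, they satisfy it in a countable grid \cite[Lemma 1]{GK}. Each of its quantified subformulas is $[!]\chi$, where $\chi$ is quantifier-free and true at every world of every submodel of that grid. So the formula stays true whatever values the atoms outside it receive, and it is therefore satisfiable in a rich model. The proof of Lemma~\ref{lem:criterion} now gives the result.
\end{proof}

\section{Conclusion}
It was known that AAULC has no recursive axiomatization. We have shown that there are two independent reasons for this. Common knowledge needs an $\omega$-rule even on models where the quantifier rule can be made finitary, and the quantifier needs one even on models where common knowledge reaches only three steps. Whatever $\Sigma^1_1$ set of valid axioms and uniform rules is added, the nesting depths required of each rule have supremum exactly $\ock$.

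Two questions remain. First, our second reduction relies on the finiteness of the set of clauses in an update, which has no evident counterpart for announcements. So we do not know whether recursive axioms can replace the quantifier rule of APALC when the rule for common knowledge is kept. Second, we have counted the two rules separately. It would be interesting to know whether they must also \emph{alternate} unboundedly often along the branches of a derivation, or whether suitable recursive axioms bound the number of alternations.

\begin{thebibliography}{99}
\bibitem{AG} T. {\AA}gotnes and R. Galimullin (2023): Quantifying over information change with common knowledge. \emph{Autonomous Agents and Multi-Agent Systems} 37, article 19.
\bibitem{APAL} P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima (2008): `Knowable' as `known after an announcement'. \emph{Review of Symbolic Logic} 1(3), 305--334.
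\bibitem{BvD} P. Balbiani and H. van Ditmarsch (2015): A simple proof of the completeness of APAL. \emph{Studies in Logic} 8(1), 65--78.
\bibitem{AAUL} H. van Ditmarsch, W. van der Hoek, B. Kooi and L. B. Kuijer (2017): Arbitrary arrow update logic. \emph{Artificial Intelligence} 242, 80--106.
\bibitem{undec} H. van Ditmarsch, W. van der Hoek and L. B. Kuijer (2017): The undecidability of arbitrary arrow update logic. \emph{Theoretical Computer Science} 693, 1--12. arXiv:1609.05686.
\bibitem{FvD} T. French and H. van Ditmarsch (2008): Undecidability for arbitrary public announcement logic. \emph{Advances in Modal Logic} 7, 23--42.
\bibitem{GK} R. Galimullin and L. B. Kuijer (2023): Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard. \emph{Proceedings of TARK 2023}. arXiv:2307.05060.
\bibitem{Goldblatt} R. Goldblatt (1982): \emph{Axiomatising the Logic of Computer Programming}. LNCS 130, Springer.
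\bibitem{Harel} D. Harel (1986): Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. \emph{Journal of the ACM} 33(1), 224--248.
\bibitem{AUL} B. Kooi and B. Renne (2011): Arrow update logic. \emph{Review of Symbolic Logic} 4(4), 536--559.
\bibitem{Kuijer} L. B. Kuijer (2017): Arbitrary arrow update logic with common knowledge is neither RE nor co-RE. \emph{Proceedings of TARK 2017}. arXiv:1707.08754.
\bibitem{KS} S. L. Kuznetsov and S. O. Speranski (2022): Infinitary action logic with exponentiation. \emph{Annals of Pure and Applied Logic} 173(2). arXiv:2001.06863.
\bibitem{Rogers} H. Rogers (1967): \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill.
\bibitem{Spector} C. Spector (1961): Inductively defined sets of natural numbers. In \emph{Infinitistic Methods}, Pergamon, 97--102.
\end{thebibliography}

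\end{document}
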